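# Minimax Semiparametric Learning With a List of Candidate Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

A regression slope is root-n estimable under weaker conditions when the controls come in order of importance than when they do not. We ask how much must be known about that order. Assuming only that it is one of $N$ candidates, we find the minimax exponent in a Gaussian model for all list sizes and all approximation rates $\xi_1,\xi_2$ of the two nuisance functions. When $\ln N$ is about $n^\eta$ with $0\le\eta\le1/2$, the root-n region is, up to its boundary, the set where $\xi_1+\xi_2>1/2$ and $\max\{\xi_1,\xi_2\}>1/\{4(1-\eta)\}$. When only the first function is ordered, it is the set where $\xi_1(2\xi_2+1)>1/2$ or $\xi_2>1/2$. For unknown designs we give estimators of slopes and other linear functionals that choose the controls by the stability of the estimate. These reach the boundary when $\eta=0$, and for every $\eta<1/2$ when $\xi_1=\xi_2$.

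## 1 Introduction

Researchers often have views about which controls matter most, but seldom one ranking that they trust. Polynomial terms can be ranked once the covariates have been ranked. Dummies and their interactions can be ranked once the relevant grouping is known. What is available in such cases is a list of plausible orders, possibly a very long one.

Bradic, Chernozhukov, Newey and Zhu (2019), henceforth BCNZ, treat the two extremes. Suppose the best $s$ controls approximate the outcome equation at rate $s^{-\xi_1}$ and the treatment equation at rate $s^{-\xi_2}$. If the order is known, the slope is root-n estimable outside the triangle $\xi_1+\xi_2\le1/2$. If nothing is known about the order, it is root-n estimable only outside the box $\max\{\xi_1,\xi_2\}\le1/2$.

We determine what happens in between. Let the true order for each equation belong to a known list of about $\exp(n^\eta)$ orders, where $0\le\eta\le1/2$. The condition for root-n estimation with every such list is

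$$
\xi_1+\xi_2>\frac12\qquad\text{and}\qquad\max\{\xi_1,\xi_2\}>\frac1{4(1-\eta)}. \tag{1.1}
$$

We prove that (1.1) is sufficient in the Gaussian model of BCNZ. If either inequality is strictly reversed, there are lists for which every estimator loses a power of $n$.

The excluded set is therefore the union of the triangle and a square. At $\eta=0$ the square lies inside the triangle, so $\exp(n^{o(1)})$ candidates are as good as one. As $\eta$ grows, the corner of the square pushes through the middle of the hypotenuse, while the two ends of the hypotenuse remain on the boundary. At $\eta=1/2$ the square is the box. Thus about $\exp(\sqrt n)$ orders already produce the whole loss found by BCNZ.

We also allow lists of different lengths for the two equations. If the order is known for the first and wholly unknown for the second, the condition is

$$
\xi_1(2\xi_2+1)>\frac12\qquad\text{or}\qquad\xi_2>\frac12. \tag{1.2}
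$$

For a common rate $\xi$, the thresholds with two, one and no known orders are $1/4$, $(\sqrt5-1)/4$ and $1/2$. Both (1.1) and (1.2) follow from one formula for the minimax exponent, which also covers the cases where root-n estimation fails.

The square has a simple explanation. A signal spread over one of $e^h$ sets of $s$ controls can be undetectable while its squared norm is below $\sqrt{sh}/n$. That level passes $n^{-1/2}$ at $s=n/h$. So one of the two functions must be approximated to within $n^{-1/4}$ by $n/h$ terms.

It is less evident that nothing else is lost. An estimator that stops at $n/h$ terms needs $(1-\eta)(\xi_1+\xi_2)>1/2$. To reach (1.1) one must get the benefit of $n$ terms of an order that cannot be identified. We do this with a sequential screening rule. The rule is a form of the "sleeping experts" algorithm of Freund et al. (1997) and Blum and Mansour (2007), with the multiplicative update of Cesa-Bianchi et al. (2007).

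The known-order case goes back to Donald and Newey (1994) and Robins et al. (2008, 2009). For the unordered case see also Cai and Low (2005), Cai and Guo (2017) and Liu et al. (2023). The closest earlier work on lists is Laurent and Massart (2000). They estimate a squared norm in a Gaussian sequence model by model selection, and their upper bound contains the term $\sqrt{sh}/n$. By polarization it gives the sequence-model analogue of our upper bound for equal rates and equal list sizes. Polarization does not let the better function compensate for the worse one, as (1.1) and (1.2) require.

Gu (2026) and Hu and Simchi-Levi (2026) find sharp slope rates for black-box classes described by approximation and stochastic errors. With one class the remainder is the product of the approximation errors plus the squared stochastic error. For a union of $e^h$ spaces of dimension $s$, the latter is about $(s+h)/n$. These rates are optimal over all classes of a given complexity, but they do not separate $s$ from $h$. With $\xi_1=\xi_2=\xi$ they require $\xi\ge1/2$ for every $\eta$, whereas (1.1) requires only $\xi>1/\{4(1-\eta)\}$.

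After screening we apply a second-order correction of the kind introduced by Robins et al. (2008). Chernozhukov and Shi (2026) and Escanciano and Terschuur (2026) study such corrections along directions chosen from the data. Our contribution at this step is a choice of directions that attains the minimax exponent.

Section 2 defines the model. Section 3 states the lower bound. Section 4 constructs the estimators, and Section 5 gives their properties and the root-n regions. The appendices contain the proofs.

## 2 A Regression Slope and Lists of Orders

We observe $n$ independent copies of $(Y,D,Z')$, where $Z\in\mathbb R^p$ is a vector of controls. An *order* is a permutation $\sigma$ of $\{1,\dots,p\}$, with initial segments $A_\sigma(s)=\{\sigma(1),\dots,\sigma(s)\}$. A *list* $\Pi$ is a nonempty set of orders. Write $\|\cdot\|$ for the Euclidean norm and $v_A$ for the restriction of $v$ to $A$. For fixed $C_0>0$ and $\xi>0$ let

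$$
\mathcal S_\xi(\Pi)=\Big\{v:\ \|v\|\le C_0\text{ and, for some }\sigma\in\Pi,\ \|v_{A_\sigma(s)^c}\|\le C_0s^{-\xi}\text{ for all }s\ge1\Big\}.
$$

Apart from the bound on $\|v\|$, this is the series class of BCNZ when $\Pi$ has one element. It is their approximately sparse class when $\Pi$ contains every order.

**ASSUMPTION 1:** *$Y=D\theta+Z'\gamma+\varepsilon$ and $D=Z'\pi+u$, where $Z\sim N(0,I_p)$, $\varepsilon\sim N(0,\sigma_\varepsilon^2)$ and $u\sim N(0,\sigma_u^2)$ are independent. For fixed $M\ge2$ and $\kappa\ge2$ we have $|\theta|\le M$, $\sigma_\varepsilon^2,\sigma_u^2\in[1/M,M]$ and $n^2\le p\le n^\kappa$.*

Let $\mathcal R(\Pi_1,\Pi_2)$ be the minimax value of $E|\hat\theta-\theta|$ over this model when $\gamma\in\mathcal S_{\xi_1}(\Pi_1)$ and $\pi\in\mathcal S_{\xi_2}(\Pi_2)$. The lists are known, and the two true orders may differ. For $\eta_1,\eta_2\in[0,\infty]$ define

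$$
\mathcal R_n=\max\big\{\mathcal R(\Pi_1,\Pi_2):\ \ln|\Pi_i|\le n^{\eta_i}\ln p,\ i=1,2\big\}.
$$

So naming the true order for equation $i$ takes as much information as naming $n^{\eta_i}$ controls. The value $\eta_i=\infty$ allows all orders.

All statements are for large $n$. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n$, the lists or the unknown parameters.

## 3 A Lower Bound on the Convergence Rate

For $0\le a\le1/2$ and $1\le y\le2$ put

$$
x_i(a,y)=\min\big\{y,\ \max(1-2a,\ 2-4a-\eta_i)\big\},\qquad
\Phi(a,y)=\sum_{i=1}^2\max\{a,\ \xi_ix_i(a,y)\},
$$

and define

$$
F(y)=\min_{0\le a\le1/2}\Phi(a,y),\qquad
\Gamma=\max_{1\le y\le2}\min\{1-y/2,\ F(y)\}. \tag{3.1}
$$

To read these formulas, place a confounding signal of norm $n^{-a}$ somewhere among $n^y$ controls. List $i$ can conceal its location only by using a segment of length about $n^{x_i}$. The part of function $i$ along that signal then has norm at most $n^{-\max(a,\xi_ix_i)}$. The product of the two norms is the bias $n^{-\Phi}$. Correcting for all $n^y$ controls removes this bias but adds noise of size $n^{y/2-1}$.

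**THEOREM 1:** *Under Assumption 1, $\mathcal R_n\gtrsim n^{-\Gamma}$. If $\eta_i=0$, the bound holds with $\Pi_i$ consisting of a single order.*

The difficult case is when one coefficient vector is much larger than the other. The larger one may then be detectable, so the usual comparison with pure noise fails. We compare two mixtures instead. Their divergence turns out to be an exact increment, between two noise levels, of the divergence from pure noise. Averaging over noise levels then produces a small increment. Pigeonhole arguments of this kind are familiar in information theory, for example in Montanari (2008).

It is useful to name the point at which the two entries of $\max\{a,\xi_ix_i\}$ meet. The function $a\mapsto\xi_ix_i(a,y)-a$ is continuous and strictly decreasing. It vanishes at

$$
\tau_i(y)=\min\Big\{y\xi_i,\ \max\Big(\frac{\xi_i}{2\xi_i+1},\ \frac{(2-\eta_i)\xi_i}{4\xi_i+1}\Big)\Big\}\in(0,1/2). \tag{3.2}
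$$

We write $\tau_i=\tau_i(1)$.

## 4 Estimation and Inference

### 4.1 Sequential Screening

The first estimator is designed for Assumption 1. Its tuning constants are $y\in[1,2]$, $a_0\in(0,1/2)$ and an integer $L\ge2$. Divide the sample into $L+3$ folds of equal size, dropping any remainder.

On a given fold, let $\mathbf Z$ be the matrix of controls and $\mathbf U$ the two-column matrix of $(Y,D)$. Let $X_j\in\mathbb R^2$ be row $j$ of $\mathbf Z'\mathbf U(\mathbf U'\mathbf U)^{-1/2}$. The score of control $j$ is

$$
T_j=1-2\exp(-\|X_j\|^2/2)\in[-1,1].
$$

Let $\mathcal A$ contain, for each $i$ and $s$, the distinct sets $A_\sigma(s)$ with $\sigma\in\Pi_i$. A set that arises from both lists is entered twice. For a given $(i,s)$ there are at most $p^{\min(s,n^{\eta_i})}$ such sets. Give each of them the constants

$$
q_A=\tfrac12\,p^{-1-\min(s,n^{\eta_i})},\qquad h_A=\ln\frac{p+1}{q_A},\qquad\lambda_A=\tfrac14\min\big\{1,\sqrt{h_A/|A|}\big\}.
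$$

Then $\sum_Aq_A\le1$.

A *pass* with price $c\in(0,1]$ starts from the weights $w_A=q_A$ and visits $j=1,\dots,p$ in turn. It selects control $j$ with probability

$$
\varphi_j=\frac{G_j}{1+G_j},\qquad G_j=\sum_{A\ni j}\lambda_Aw_A. \tag{4.1}
$$

Only then does it read $T_j$ and update

$$
w_A\leftarrow w_A\{1+\lambda_A(1-\varphi_j)(T_j-c)\}\qquad\text{for every }A\ni j. \tag{4.2}
$$

A segment gains weight when high-scoring members have been passed over. Its later members are then more likely to be selected.

On the first fold set $S_0=\{j:\|X_j\|^2>16\ln p\}$. For $t=1,\dots,L$, make a pass on a new fold, replacing $T_j$ by zero for $j\in S_{t-1}$ and using the price

$$
c_t=n^{1-y}\,\bar\omega_{t-1},\qquad\bar\omega_t=n^{-2a_0t/(L-1)}.
$$

Add the selected controls to $S_{t-1}$ to obtain $S_t$, and put $S=S_L$. With $\hat E_1$ and $\hat E_2$ denoting averages over the last two folds, the estimator is

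$$
\tilde\theta=\frac{\hat E_1[YD]-\hat E_1[YZ_S]'\hat E_2[DZ_S]}{\hat E_1[D^2]-\hat E_1[DZ_S]'\hat E_2[DZ_S]}, \tag{4.3}
$$

truncated to $[-M,M]$. Averaging over the random selections gives a nonrandomized estimator with no larger risk.

### 4.2 The Most Stable Specification

The second estimator needs no knowledge of the design. Let $\mathcal H$ be a collection of $N$ sets, each with at most $k$ regressors. Let $\hat\theta(H)$ be an estimate that uses the regressors in $H$. We choose the set whose estimate moves least when any other candidate is added:

$$
\hat H\in\arg\min_{H\in\mathcal H}\ \max_{J\in\mathcal H}|\hat\theta(H\cup J)-\hat\theta(H)|,\qquad\hat\theta=\hat\theta(\hat H). \tag{4.4}
$$

This is a pairwise comparison in the manner of Goldenshluger and Lepski (2011), here without a penalty.

**The slope.** Take $\hat\theta(H)=D'Q_HY/D'Q_HD$. Here $Y$ and $D$ are the sample vectors, and $Q_H$ projects off the columns in $H$. For the variance, let $\tilde H\in\mathcal H$ minimize $\|Q_HY\|^2+\|Q_HD\|^2$, and put

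$$
\hat u=Q_{\tilde H}D,\qquad\hat\varepsilon=Q_{\tilde H}(Y-D\hat\theta),\qquad
\hat V=\frac{n^{-1}\sum_i\min(\hat u_i^2\hat\varepsilon_i^2,\ \ln n)}{(\hat u'\hat u/n)^2}.
$$

**Other linear functionals.** Let $W$ be an observation, $b(X)$ a vector of $p$ regressors, and $\rho_0$ the least squares projection of $Y$ on $b(X)$. Let $\theta_0=E[m(W,\rho_0)]$, where $m$ is linear in its second argument. Average derivatives and average treatment effects have this form when $\rho_0$ is the conditional mean.

Put $L_n=\lceil\ln^3n\rceil$, and set aside $2L_n$ folds of size $n_0=\lfloor n/(L_n\ln n)\rfloor$. Write $\hat E_l$ for the average over fold $l$. For a set $H$, start from $\gamma^0=\pi^0=0$ and for $l=1,\dots,L_n$ compute

$$
\gamma^l=\gamma^{l-1}+\frac{\hat E_l[b_H(Y-b_H'\gamma^{l-1})]}{\ln n},\qquad
\pi^l=\pi^{l-1}+\frac{\hat E_{L_n+l}[m(W,b_H)-b_Hb_H'\pi^{l-1}]}{\ln n}. \tag{4.5}
$$

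Let $\hat\rho=b_H'\gamma^{L_n}$ and $\hat\alpha=b_H'\pi^{L_n}$. Define $\hat\theta(H)$ as the average of $m(W,\hat\rho)+\hat\alpha(X)\{Y-\hat\rho(X)\}$ over the remaining observations.

The fresh folds make (4.5) an unbiased estimate of a truncated Neumann series. For one fixed $H$, this idea is that of higher order influence functions of growing order (Liu et al., 2017; see also Chang and Kuchibhotla, 2026).

## 5 Large Sample Properties

The screening estimator attains the exponent of Theorem 1.

**THEOREM 2:** *Let Assumption 1 hold. For every $y\in[1,2]$ and $\delta>0$ there are constants $a_0$ and $L$ such that*

$$
E|\tilde\theta-\theta|\lesssim n^{y/2-1}+n^{-F(y)+\delta},
$$

*uniformly over the lists and parameters in the definition of $\mathcal R_n$. Consequently $\mathcal R_n=n^{-\Gamma+o(1)}$, and $\mathcal R_n\asymp n^{-1/2}$ if $F(1)>1/2$.*

For example, equal rates $\xi$ and equal list exponents $\eta$ give

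$$
\Gamma=\min\Big\{\frac12,\ \max\Big(\frac{2\xi}{2\xi+1},\ \frac{2(2-\eta)\xi}{4\xi+1}\Big)\Big\}.
$$

Below the cap of $1/2$, this moves linearly in $\eta$ from the classical exponent $4\xi/(4\xi+1)$ to the exponent $2\xi/(2\xi+1)$ of BCNZ.

Say that root-n estimation is *possible* if the minimax risk is $O(n^{-1/2})$. Say that it *fails* if the risk is at least $n^{-1/2+\delta}$ for some $\delta>0$.

**COROLLARY 3:** *Let Assumption 1 hold.*

*(i) Choose $\{i,j\}=\{1,2\}$ so that $\tau_i\ge\tau_j$. Root-n estimation is possible if $\tau_i>1/4$ and $\xi_i+\tau_j>1/2$. It fails if either inequality is strictly reversed.*

*(ii) Let $\eta_1=\eta_2$ and $\eta=\min(\eta_1,1/2)$. Root-n estimation is possible under (1.1). It fails if either inequality in (1.1) is strictly reversed.*

*(iii) Let $\Pi_1$ be a single order and let $\Pi_2$ contain all orders. Root-n estimation is possible under (1.2). It fails if both inequalities in (1.2) are strictly reversed. The same holds with the indices exchanged.*

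We now drop Assumption 1. The observations remain i.i.d., and their distribution may change with $n$. The next condition refers to a pair of functions that each theorem will specify.

**ASSUMPTION 2:** *The collection $\mathcal H$ is nonrandom. For some $H^*\in\mathcal H$, the regressors in $H^*$ approximate the two functions with root mean square errors at most $r_1$ and $r_2$. With $h=\ln(nN)$,*

$$
\sqrt n\,r_1r_2\to0,\qquad h(r_1^2+r_2^2)\to0,\qquad h(k+h)/n\to0.
$$

**THEOREM 4:** *Let $Y=D\theta_0+f(Z)+\varepsilon$ and $D=g(Z)+u$. Suppose that, for a constant $K$ and all real $t$,*

$$
E[e^{t\varepsilon}\mid D,Z]\le e^{Kt^2},\qquad E[e^{tu}\mid Z]\le e^{Kt^2}.
$$

*Suppose also that $|\theta_0|\le K$ and $\min\{E[u^2],E[u^2\varepsilon^2]\}\ge1/K$. If Assumption 2 holds for $(f,g)$, then the least squares version of (4.4) satisfies*

$$
\sqrt n(\hat\theta-\theta_0)=\frac1{\sqrt n}\sum_{i=1}^n\frac{u_i\varepsilon_i}{E[u^2]}+o_p(1),\qquad\sqrt{n/\hat V}\,(\hat\theta-\theta_0)\xrightarrow{d}N(0,1).
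$$

This result allows heteroskedasticity. It imposes no eigenvalue or boundedness condition on the controls.

For a general functional let $\Sigma=E[b(X)b(X)']$, and let $\bar\alpha=b'\Sigma^{-1}E[m(W,b)]$ be the Riesz representer.

**THEOREM 5:** *Suppose that $\lambda_{\min}(\Sigma)\ge1/K$, and that $Y$, $b(X)'v$ and $m(W,b)'v$ have sub-Gaussian norm at most $K$ for all unit vectors $v$. Suppose Assumption 2 holds for $(\rho_0,\bar\alpha)$ and $h(k+h)\le n^{1-\delta}$ for some $\delta>0$. Then (4.4), applied to the estimates based on (4.5), satisfies*

$$
\sqrt n(\hat\theta-\theta_0)=\frac1{\sqrt n}\sum_{i=1}^n\big[m(W_i,\rho_0)-\theta_0+\bar\alpha(X_i)\{Y_i-\rho_0(X_i)\}\big]+o_p(1).
$$

Theorem 5 does not require $\rho_0$ to be a conditional mean.

To apply Theorems 4 and 5, let $p\le n^\kappa$ and take lists with a common exponent $\eta<1/2$. Suppose the first $s$ terms of the true orders give root mean square errors $O(s^{-\xi_1})$ and $O(s^{-\xi_2})$. Let $\mathcal H$ consist of the sets $A_{\sigma_1}(s)\cup A_{\sigma_2}(s)$ with $\sigma_i\in\Pi_i$ and $s=\lceil n^{1-\eta-\delta}\rceil$. The rate conditions of both theorems hold for small $\delta$ if

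$$
(1-\eta)(\xi_1+\xi_2)>1/2\qquad\text{and}\qquad(1-\eta)\min\{\xi_1,\xi_2\}>\eta/2.
$$

These inequalities coincide with (1.1) when $\eta=0$, and also when $\xi_1=\xi_2$. In those cases an unknown design leaves the boundary for the slope unchanged.

Some questions remain open. We do not decide the points on the boundary, or remove the $n^{o(1)}$ factor outside the root-n region. The whole of (1.1) is attained only under Assumption 1, with tuning constants that depend on the exponents. Both estimators also enumerate their candidates, so they are practical only for lists of moderate length.

## A Proofs for Section 3

Let $v$ be a random vector with $\|v\|=r\le1/2$, and let $\nu\in[1,2]$. Let $P_\nu$ be the law of $n$ observations of $(Z,T)$ with $T=Z'v+\zeta$. Here $Z\sim N(0,I_p)$ and $\zeta\sim N(0,1/\nu)$ are independent, and a single independent draw of $v$ is used for all observations.

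Let $Q_\nu$ be the law under which $T\sim N(0,r^2+1/\nu)$ is independent of $Z$. Put $\Delta(\nu)=\mathrm{KL}(P_\nu,Q_\nu)$.

**Lemma A.1.** *Let $m_1\le m_2\le s_2\le s_1\le k$ be powers of two with $k\le p$. Suppose that $36n^2r^4\le\min(m_1s_1,m_2s_2)$. There are random sets $A_2\subseteq A_1$, and a random vector $v$ of norm $r$ supported on $A_2$, with the following properties. The set $A_i$ has $s_i$ elements and takes at most $(k/s_i)^{m_i}$ values, and*

$$
\Delta(\nu)\le72n^2r^4/k\qquad\text{for all }\nu\in[1,2].
$$

*Proof.* Divide $\{1,\dots,k\}$ into $m_1$ equal compartments, and each compartment into $k/s_1$ equal blocks. Choose one block from each compartment, and let $A_1$ be their union.

Divide every block into $m_2/m_1$ equal parts, and every part into $s_1/s_2$ cells of size $s_2/m_2$. Choose one cell from each part of each chosen block, and let $A_2$ be their union. All choices are uniform and independent. The set $A_1$ takes $(k/s_1)^{m_1}$ values, and $A_2$ takes $(k/s_1)^{m_1}(s_1/s_2)^{m_2}\le(k/s_2)^{m_2}$ values. On $A_2$, give $v$ entries $\pm r/\sqrt{s_2}$ with independent fair signs.

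We use a standard Gaussian integral (see Cai and Guo, 2017). Let $B$ and $\tilde B$ be symmetric with operator norm below one. The product of the likelihood ratios of $N(0,I+B)$ and $N(0,I+\tilde B)$ to $N(0,I)$ then has mean $\det(I-B\tilde B)^{-1/2}$ under $N(0,I)$.

Let $(\tilde v,\tilde A_2)$ be an independent copy of $(v,A_2)$, and put $z=v'\tilde v/(r^2+1/\nu)$. After $T$ is standardized, the determinant is $(1-z)^2$. Therefore

$$
e^{\Delta(\nu)}\le1+\chi^2(P_\nu,Q_\nu)=E(1-z)^{-n}.
$$

The variable $z$ is symmetric, and $|z|\le2|v'\tilde v|\le1/2$. Put $w=\operatorname{artanh}z$, so that $(1-z)^{-1}=e^w\cosh w$ and $|w|\le3|v'\tilde v|$. With $q=n^2r^4$,

$$
E(1-z)^{-n}=E[\cosh^n(w)\cosh(nw)]\le E\cosh(2nw)\le E\cosh(6n\,v'\tilde v)\le E\exp\big(18q\,|A_2\cap\tilde A_2|/s_2^2\big).
$$

The last step averages over the signs.

Each shared cell adds $18q/(m_2s_2)\le1$ to the exponent. Since $e^x-1\le2x$ on $[0,1]$, a shared block contributes an expected factor of at most

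$$
\Big(1+\frac{s_2}{s_1}\cdot\frac{36q}{m_2s_2}\Big)^{m_2/m_1}\le\exp\Big(\frac{36q}{m_1s_1}\Big).
$$

This exponent is again at most one. The whole expectation is thus at most

$$
\Big(1+\frac{s_1}{k}\cdot\frac{72q}{m_1s_1}\Big)^{m_1}\le e^{72q/k}.\qquad\square
$$

**Lemma A.2.** *Suppose $\Delta(\nu)\le\bar\Delta$ on $[1,2]$, and let $0<t\le1$. Designate either $\gamma$ or $\pi$ as the large coefficient vector. There are two priors on the model of Assumption 1 such that:*

*(a) $\theta=0$ under one and $\theta=\theta_*$ under the other, with $tr^2/4\le|\theta_*|\le1$;*

*(b) under both, $\gamma$ and $\pi$ are multiples of $v$, the large one has norm at most $2r$, and the other has norm at most $tr$;*

*(c) the resulting laws $P$ and $P^0$ of the data satisfy $\mathrm{KL}(P,P^0)\le2t^2\bar\Delta$.*

*Proof.* The grid $1,1+t^2,1+2t^2,\dots$ makes $\lfloor t^{-2}\rfloor\ge t^{-2}/2$ steps inside $[1,2]$. Since $0\le\Delta\le\bar\Delta$, some $\nu\in[1,2-t^2]$ satisfies

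$$
\Delta(\nu+t^2)-\Delta(\nu)\le2t^2\bar\Delta. \tag{A.1}
$$

Let $P$ be the law of $n$ observations of $Z$ together with

$$
T=Z'v+\zeta_1,\qquad U=tZ'v+\zeta_2,
$$

where $\zeta_1\sim N(0,1/\nu)$ and $\zeta_2\sim N(0,1)$ are independent errors. The pairs $(T,U)$ are i.i.d. normal, with a law that does not depend on $v$. Let $Q$ give them this same law, independently of $Z$.

Consider the invertible change of variables

$$
T^*=\frac{\nu T+tU}{\nu+t^2}=Z'v+\frac{\nu\zeta_1+t\zeta_2}{\nu+t^2},\qquad U-tT=\zeta_2-t\zeta_1.
$$

The two noise terms are uncorrelated, and the first has variance $1/(\nu+t^2)$. So $U-tT$ is independent of $(Z,T^*)$ and has the same law under both $P$ and $Q$. Hence $\mathrm{KL}(P,Q)=\Delta(\nu+t^2)$.

Next let $\beta=tr^2/(r^2+1/\nu)\in[tr^2/2,\,t]$ and $U^\circ=U-\beta T$. Under $Q$, the variable $U^\circ$ is independent of $(Z,T)$ and normal with variance in $[1,2]$. Let $P^0$ give $(Z,T)$ the law $P_\nu$, and give $U^\circ$ this normal law independently.

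The laws $P^0$ and $P$ have the same marginal for $(Z,T)$. The laws $P^0$ and $Q$ have the same conditional for $U^\circ$. The chain rule therefore gives

$$
\mathrm{KL}(P,Q)=\Delta(\nu)+\mathrm{KL}(P,P^0).
$$

Together with (A.1), this proves (c).

If $\pi$ is the large vector, set $(D,Y)=(T,U^\circ)$. Then $(\theta,\gamma,\pi)$ equals $(-\beta,tv,v)$ under $P$ and $(0,0,v)$ under $P^0$.

If $\gamma$ is the large vector, set $(Y,D)=(T,U^\circ)$. Then $(\theta,\gamma,\pi)=(0,v,0)$ under $P^0$. Under $P$,

$$
\theta=\frac{-\beta}{\nu+\beta^2},\quad\pi=(t-\beta)v,\quad\gamma=v-\theta\pi,\quad\sigma_u^2=1+\frac{\beta^2}{\nu},\quad\sigma_\varepsilon^2=\frac1{\nu+\beta^2}.
$$

Since $1\le\nu+\beta^2\le2$, all error variances lie in $[1/2,2]$, and (a) and (b) hold in both cases. $\square$

**Proof of Theorem 1.** Two mixtures with divergence at most $1/2$ are within total variation $1/2$, by Pinsker's inequality. If their slopes differ by $d$, every estimator has risk at least $d/4$ under one of them.

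Take $\gamma=\pi=0$, unit variances and $\theta\in\{0,n^{-1/2}\}$. This gives risk at least $n^{-1/2}/4$ for any lists. It settles the case $F(1)\ge1/2$, where $\Gamma=1/2$.

Now suppose $F(1)<1/2$. The function $F$ is continuous, positive and nondecreasing. Hence some $y\in(1,2)$ has $F(y)=1-y/2=\Gamma$. Let $a$ attain $F(y)$. From $2a\le F(y)$ we get $y\le2-4a$. Write

$$
x_i=x_i(a,y),\qquad\mu_i=2-4a-x_i,\qquad a_i=\max(a,\xi_ix_i).
$$

Then $a_1+a_2=\Gamma$. Since $1-2a\le x_i\le2-4a$, we have $0\le\mu_i\le x_i$. If $x_i<y$ then $\mu_i\le\eta_i$. If $\eta_i=0$ then $x_i=y$.

Round $n^y$, $n^{x_i}$ and $n^{\mu_i}$ down to powers of two $k$, $s_i$ and $m_i$. The index with the larger $x_i$ has the smaller $\mu_i$. So these numbers are ordered as in Lemma A.1, after exchanging the indices if necessary. For a small constant $c>0$ put

$$
r=c\,n^{-\min(a_1,a_2)},\qquad t=n^{-|a_1-a_2|}.
$$

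Then $tr^2=c^2n^{-\Gamma}$. Also $n^2r^4\le c^4n^{2-4a}\le4c^4m_is_i$, so Lemma A.1 applies. Apply Lemma A.2, taking the vector with the smaller $a_i$ as the large one. Since $2-2\Gamma=y$,

$$
\mathrm{KL}(P,P^0)\le144\,t^2n^2r^4/k=144c^4n^y/k\le288c^4\le1/2.
$$

It remains to specify the lists. Let $\Pi_i$ contain, for each possible value of $A_i$, one order that puts this set first. If $x_i=y$, then $s_i=k$ and $\Pi_i$ has one element. Otherwise $\ln|\Pi_i|\le m_i\ln k\le n^{\eta_i}\ln p$.

Coefficient vector $i$ is supported on $A_i$, and its norm is at most $2cn^{-a_i}\le C_0s_i^{-\xi_i}$. It therefore belongs to $\mathcal S_{\xi_i}(\Pi_i)$. The two slopes differ by at least $c^2n^{-\Gamma}/4$, which proves the theorem. $\square$

## B Proofs for Section 5

**Lemma B.1.** *Apply a pass with price $c$ to independent scores $T_j\in[-1,1]$ with means $v_j\ge0$. The selected set $J$ satisfies*

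$$
E|J|\le\frac{1+\sum_jv_j}{c},\qquad E\sum_{j\in A\setminus J}v_j\le c|A|+5\sqrt{|A|h_A}\quad\text{for all }A\in\mathcal A.
$$

*Proof.* Each factor in (4.2) lies in $[1/2,3/2]$, so the weights stay positive. At step $j$ their sum changes by $G_j(1-\varphi_j)(T_j-c)=\varphi_j(T_j-c)$. The final weights thus satisfy

$$
0<\sum_Aw_A\le1+\sum_j\varphi_j(T_j-c)\le1+p.
$$

The probability $\varphi_j$ depends only on earlier scores. Taking expectations gives $cE\sum_j\varphi_j\le1+\sum_jv_j$, which is the first claim.

The display also gives $\ln(w_A/q_A)\le h_A$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$,

$$
\sum_{j\in A}(1-\varphi_j)(T_j-c)\le h_A/\lambda_A+4\lambda_A|A|.
$$

If $h_A\le|A|$, the right side equals $5\sqrt{|A|h_A}$, and taking expectations gives the second claim. If $h_A>|A|$, the claim follows from $v_j\le1$. $\square$

Put $\omega_j=\min(\gamma_j^2+\pi_j^2,\,1/n)$ and $\omega(A)=\sum_{j\in A}\omega_j$. For each list define

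$$
d_i(s)=\frac{\sqrt{s\min(s,n^{\eta_i})}}{n}.
$$

Note that

$$
d_i(s)\ge n^{-2a}\quad\text{if and only if}\quad s\ge n^{\max(1-2a,\ 2-4a-\eta_i)}. \tag{B.1}
$$

**Lemma B.2.** *Under Assumption 1, $E|S_0|\lesssim n$. With probability $1-O(1/p)$, every $j\notin S_0$ has $\gamma_j^2+\pi_j^2\lesssim\omega_j\ln p$. For $1\le t\le L$ and $\sigma\in\Pi_i$,*

$$
E|S_t\setminus S_{t-1}|\lesssim\frac{1+nE\omega(S_{t-1}^c)}{c_t},\qquad
E\,\omega(A_\sigma(s)\setminus S_t)\lesssim\frac{c_ts}{n}+d_i(s)\sqrt{\ln p}. \tag{B.2}
$$

*Proof.* Let $\Omega$ be the covariance matrix of $(Y,D)$, and let $\Lambda=(\gamma+\theta\pi,\ \pi)$. The eigenvalues of $\Omega$ are bounded above and away from zero.

Given $\mathbf U$, the matrix with rows $X_j$ has mean $\Lambda\Omega^{-1}(\mathbf U'\mathbf U)^{1/2}$. Call the rows of this mean $\mu_j$. The two columns are independent and normal with covariance $\Xi=I-\Lambda\Omega^{-1}\Lambda'$. We have

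$$
\Xi\preceq I,\qquad\det\Xi=\sigma_\varepsilon^2\sigma_u^2/\det\Omega\gtrsim1.
$$

The conditional density is therefore at most $(\det\Xi)^{-1}$ times the density of independent $X_j\sim N(\mu_j,I_2)$. At the cost of a constant, we may bound the expectation of any nonnegative quantity under this independent law.

Outside an event of exponentially small probability, both eigenvalues of $\mathbf U'\mathbf U$ are of order $n$. Then $\|\mu_j\|^2\asymp n(\gamma_j^2+\pi_j^2)$. The exceptional event is negligible in all the bounds, because $p\le n^\kappa$.

Under the independent law, $\max_j\|X_j-\mu_j\|^2\le4\ln p$ with probability at least $1-1/p$. On that event $\|\mu_j\|^2\ge4\ln p$ for $j\in S_0$, and $\|\mu_j\|^2\le36\ln p$ for $j\notin S_0$. Since $\sum_j\|\mu_j\|^2\lesssim n$, both claims about $S_0$ follow.

Under the same law, $ET_j=1-\exp(-\|\mu_j\|^2/4)\asymp n\omega_j$. Condition on the earlier folds and selections, and apply Lemma B.1 with $h_A\lesssim\min(s,n^{\eta_i})\ln p$. This gives (B.2). $\square$

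**Proof of Theorem 2.** Put $k=n^y$ and $\tau=\min_i\tau_i(y)$. Choose $a_0\in(0,\tau)$ with $\tau-a_0\le\delta/2$, and write $\bar\omega=n^{-2a_0}$. By (3.2), $a_0/\xi_i<x_i(a_0,y)\le y$ for both $i$. Choose $L$ so that

$$
\frac{2a_0}{L-1}\le y-\frac{a_0}{\xi_i},\qquad i=1,2.
$$

Let $A_1(s)$ and $A_2(s)$ be the initial segments of the true orders of $\gamma$ and $\pi$.

*Step 1: the size of $S$.* We show by induction that $E\omega(S_t^c)\lesssim\bar\omega_t$ for $0\le t\le L-1$. The case $t=0$ holds because $\|\gamma\|,\|\pi\|\le C_0$.

For $t\ge1$ let $s_i=\lceil n^{a_0/\xi_i}\rceil$. Then

$$
\omega(S_t^c)\le\sum_{i=1}^2\big\{\omega(A_i(s_i)\setminus S_t)+C_0^2s_i^{-2\xi_i}\big\}.
$$

By (B.2), the expectation of term $i$ is at most a constant times

$$
\bar\omega_{t-1}s_i/k+d_i(s_i)\sqrt{\ln p}+\bar\omega.
$$

The first summand is $O(\bar\omega_t)$ by the choice of $L$. The strict inequality $a_0/\xi_i<\max(1-2a_0,\,2-4a_0-\eta_i)$ makes $d_i(s_i)$ smaller than $\bar\omega$ by a power of $n$. Since $\bar\omega\le\bar\omega_t$, the induction is complete.

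As $n\bar\omega_t\ge1$, Lemma B.2 now yields $E|S|\lesssim k$. The last price is $c_L=n\bar\omega/k$, so for every $s$

$$
E\,\omega(A_i(s)\setminus S)\lesssim\min\big\{\bar\omega,\ \bar\omega s/k+d_i(s)\sqrt{\ln p}\big\}. \tag{B.3}
$$

*Step 2: the omitted controls.* We bound $B=E\sum_{j\notin S}|\gamma_j\pi_j|$. This quantity is symmetric in the two vectors, so we may assume that $\tau=\tau_2(y)\le\tau_1(y)$. Then

$$
F(y)\le\Phi(\tau,y)=\tau+\xi_1x_1(\tau,y)\le\tau+\xi_1y. \tag{B.4}
$$

Split the controls into $O(\ln p)$ blocks, namely $A_1(1)$ and $A_1(s)\setminus A_1(s/2)$ for $s=2,4,8,\dots$. Here $A_1(s)$ is the full set when $s>p$. On block $s$ the norm of $\gamma$ is $O(s^{-\xi_1})$. Define

$$
\Psi_s(x)=\min\{x,\ s^{-\xi_1}\sqrt x\}.
$$

On the event in Lemma B.2, each omitted control has $|\gamma_j\pi_j|\lesssim\omega_j\ln p$ and $\pi_j^2\lesssim\omega_j\ln p$. By the Cauchy–Schwarz inequality, block $s$ contributes at most a constant times $\Psi_s(\omega(A_1(s)\setminus S))\ln p$.

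The function $\Psi_s$ is increasing and concave with $\Psi_s(0)=0$, and hence subadditive. Jensen's inequality and (B.3) give

$$
B\lesssim\frac1p+(\ln p)^3\max_s\Big[\Psi_s\big(\bar\omega\min(1,s/k)\big)+\Psi_s\big(\min\{\bar\omega,d_1(s)\}\big)\Big].
$$

The first term in brackets is at most $n^{-a_0}k^{-\min(\xi_1,1/2)}$. If $\xi_1\le1/2$, this is at most $n^{-F(y)+\delta/2}$ by (B.4). Otherwise it is at most $n^{-1/2-a_0}$.

For the second term write $\min\{\bar\omega,d_1(s)\}=n^{-2a}$, where $a_0\le a\le1/2$. By (B.1), $s\ge n^{x_1(a,y)}$. So the term is at most $n^{-\phi}$, where

$$
\phi=a+\max\{a,\ \xi_1x_1(a,y)\}.
$$

If $a\ge\tau$, then $\phi=\Phi(a,y)\ge F(y)$. If $a<\tau$, then $\phi\ge a_0+\xi_1x_1(\tau,y)\ge F(y)-\delta/2$ by (B.4). We conclude that

$$
B\lesssim n^{-1/2}+n^{-F(y)+\delta}.
$$

*Step 3: the ratio.* Condition on $S$. The denominator of (4.3) has mean $\sigma_u^2+\|\pi_{S^c}\|^2\ge1/M$. The numerator minus $\theta$ times the denominator is

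$$
\hat E_1[(Y-\theta D)D]-\hat E_1[(Y-\theta D)Z_S]'\hat E_2[DZ_S].
$$

Its mean is $\gamma'\pi-\gamma_S'\pi_S=\sum_{j\notin S}\gamma_j\pi_j$.

In both expressions the two vectors of averages are independent. They have bounded means, and covariance matrices of operator norm $O(1/n)$. Both expressions thus have variance $O(1/n+|S|/n^2)$.

By Chebyshev's inequality and Step 1, the denominator is below $1/(2M)$ with probability $O(k/n^2)$. The loss on that event is at most $2M$. Hence $E|\tilde\theta-\theta|\lesssim\sqrt k/n+B$, which is the stated bound.

The remaining claims follow from Theorem 1, on taking the maximizing $y$ in (3.1) or $y=1$. $\square$

**Proof of Corollary 3.** By (3.2), $\tau_i-1/4$ has the same sign as $\{1-\min(\eta_i,1/2)\}\xi_i-1/4$.

(i) Suppose $\tau_1\ge\tau_2$. We have $\Phi(\tau_1,1)=2\tau_1$ and $\Phi(\tau_2,1)\le\tau_2+\xi_1$. Either reversed inequality therefore gives $F(1)<1/2$, and so $\Gamma<1/2$.

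Now suppose both inequalities hold. The function $\Phi(\cdot,1)$ is nonincreasing on $[0,\tau_2]$, and it exceeds $1/2$ for $a>1/4$. To obtain $F(1)>1/2$, it is enough to show that $a+\xi_1x_1(a,1)>1/2$ for $\tau_2\le a\le1/4$.

If $x_1(a,1)=1$, this follows from $\xi_1+\tau_2>1/2$. Otherwise $x_1(a,1)=\max(1-2a,\,2-4a-\eta_1)$. The condition $\tau_1>1/4$ says that $\xi_1>1/2$ or $(1-\eta_1)\xi_1>1/4$. In the first case $a+\xi_1(1-2a)>1/2$. In the second,

$$
a+\xi_1(1-\eta_1)+\xi_1(1-4a)>a+\tfrac14+\tfrac14(1-4a)=\tfrac12.
$$

(ii) Let $\xi_1\ge\xi_2$, so that $\tau_1\ge\tau_2$. The failure claims follow from (i), the sign observation and $\tau_2\le\xi_2$.

Under (1.1) we have $\tau_1>1/4$. If $\eta=1/2$, then $\xi_1>1/2$ and (i) applies. If $\eta<1/2$, then (3.2) gives $\tau_2\ge\min\{\xi_2,(1-\eta)/4\}$. Moreover

$$
\xi_1+\frac{1-\eta}4>\frac1{4(1-\eta)}+\frac{1-\eta}4\ge\frac12.
$$

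Hence $\xi_1+\tau_2>1/2$, and (i) applies again.

(iii) Take $\eta_1=0$ and $\eta_2=\infty$, so that $\tau_2=\xi_2/(2\xi_2+1)$. The first inequality in (1.2) says that $\xi_1+\tau_2>1/2$. The second says that $\tau_2>1/4$.

If the second holds, the condition in (i) holds whichever $\tau_i$ is larger. If only the first holds, then $\xi_1>1/4$, so $\tau_1>1/4\ge\tau_2$ and (i) applies.

If both are strictly reversed, (i) gives $\Gamma<1/2$ whichever $\tau_i$ is larger. Theorem 1 supplies the lower bound with one order in $\Pi_1$. Relabeling the controls and enlarging $\Pi_2$ gives the claim. $\square$

**Lemma B.3.** *For any $H^*\in\mathcal H$ and any number $\theta^\dagger$, the estimator (4.4) satisfies*

$$
|\hat\theta-\theta^\dagger|\le3\max_{H\in\mathcal H}|\hat\theta(H^*\cup H)-\theta^\dagger|.
$$

*Proof.* Call the maximum $d$. The criterion in (4.4) is at most $2d$ at $H^*$, and hence at $\hat H$. So $\hat\theta(\hat H)$ is within $2d$ of $\hat\theta(\hat H\cup H^*)$, which is within $d$ of $\theta^\dagger$. $\square$

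The last two proofs use the usual sub-Gaussian and Bernstein tail bounds. They also use the fact that the unit sphere in dimension $d$ has a $1/2$-net with at most $5^d$ points (Vershynin, 2018, Chapters 2 and 4).

**Proof of Theorem 4.** Identify functions and errors with their sample vectors, and put $P_G=I-Q_G$. Let $G$ range over the at most $N$ sets $H^*\cup H$. Markov's inequality, applied to $H^*$ alone, gives

$$
\max_G\|Q_Gf\|\le\|Q_{H^*}f\|=O_p(\sqrt n\,r_1),\qquad\max_G\|Q_Gg\|=O_p(\sqrt n\,r_2).
$$

Apply sub-Gaussian tail bounds to $u$ given $Z$, and to $\varepsilon$ given $(D,Z)$. By a union bound, with probability tending to one and for all $G$,

$$
|u'Q_Gf|\lesssim\sqrt h\,\|Q_Gf\|,\qquad|u'Q_Gg|\lesssim\sqrt h\,\|Q_Gg\|,\qquad\|P_Gu\|^2\lesssim k+h,
$$

$$
|(Q_Gg-P_Gu)'\varepsilon|\lesssim\sqrt h\,(\|Q_Gg\|+\|P_Gu\|).
$$

Uniformly in $G$, therefore,

$$
\begin{aligned}
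D'Q_G(f+\varepsilon)-u'\varepsilon&=g'Q_Gf+u'Q_Gf+(Q_Gg-P_Gu)'\varepsilon\\
&=O_p\big(nr_1r_2+\sqrt{nh}\,(r_1+r_2)+\sqrt{h(k+h)}\big)=o_p(\sqrt n).
\end{aligned}
$$

Similarly $D'Q_GD-u'u=\|Q_Gg\|^2+2u'Q_Gg-\|P_Gu\|^2=o_p(n)$, uniformly in $G$. Lemma B.3 with $\theta^\dagger=\theta_0+u'\varepsilon/(nE[u^2])$ now gives the expansion. Lyapunov's theorem gives asymptotic normality with variance $V=E[u^2\varepsilon^2]/(E[u^2])^2$.

For $\hat V$, write $Y=f^\circ+\varepsilon^\circ$ with $f^\circ=\theta_0g+f$ and $\varepsilon^\circ=\theta_0u+\varepsilon$. The error $\varepsilon^\circ$ is sub-Gaussian given $Z$. Put $B_H^2=\|Q_Hf^\circ\|^2+\|Q_Hg\|^2$. The same tail bounds show that, with probability tending to one and for all $H\in\mathcal H$,

$$
\|Q_HY\|^2+\|Q_HD\|^2=\|\varepsilon^\circ\|^2+\|u\|^2+B_H^2+O(\sqrt h\,B_H+k+h).
$$

Comparing $\tilde H$ with $H^*$ gives $B_{\tilde H}^2\lesssim B_{H^*}^2+k+h=o_p(n/h)$. Also

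$$
\hat u-u=Q_{\tilde H}g-P_{\tilde H}u,\qquad
\hat\varepsilon-\varepsilon=Q_{\tilde H}f^\circ-P_{\tilde H}\varepsilon^\circ-\hat\theta(\hat u-u)-(\hat\theta-\theta_0)u.
$$

Since $h\ge\ln n$, both vectors have squared norm $o_p(n/\ln n)$. Hence

$$
n^{-1}\sum_i|\hat u_i\hat\varepsilon_i-u_i\varepsilon_i|=o_p(1/\sqrt{\ln n}).
$$

The map $x\mapsto\min(x^2,\ln n)$ has Lipschitz constant $2\sqrt{\ln n}$. So the numerator of $\hat V$ equals $n^{-1}\sum_i\min(u_i^2\varepsilon_i^2,\ln n)+o_p(1)$. Because $u\varepsilon$ has bounded fourth moment, this is $E[u^2\varepsilon^2]+o_p(1)$. Finally $\hat u'\hat u/n=E[u^2]+o_p(1)$, so $\hat V-V=o_p(1)$. $\square$

**Proof of Theorem 5.** Again let $G$ range over the sets $H^*\cup H$. Let $\rho_G=b_G'\bar\gamma$ and $\alpha_G=b_G'\bar\pi$ be the population projections of $\rho_0$ and $\bar\alpha$ on $b_G$. The norms of $\bar\gamma$, $\bar\pi$ and $\Sigma$ are bounded.

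Put $B=I-\Sigma_{GG}/\ln n$. For large $n$ we have $\|B\|\le1-1/(K\ln n)$, and so $\|B^{L_n}\|\le n^{-2}$. From (4.5),

$$
\gamma^l-\bar\gamma=-B^l\bar\gamma+\frac1{\ln n}\sum_{j\le l}B^{l-j}z_j,\qquad z_j=(\hat E_j-E)[b_G(Y-b_G'\gamma^{j-1})]. \tag{B.5}
$$

Here and below, $E$ treats fitted coefficients as fixed.

Let $v$ be any vector determined by the folds before $j$ and the folds used for $\pi$. For $1\le x\le n_0$, Bernstein's inequality gives

$$
|v'z_j|\lesssim\|v\|\,(1+\|\gamma^{j-1}\|)\sqrt{x/n_0} \tag{B.6}
$$

with conditional probability at least $1-2e^{-x}$.

First take $x=4k+2h$, and let $v$ range over a net. With probability tending to one, for all $G$ and $j$,

$$
\|z_j\|\lesssim(1+\|\gamma^{j-1}\|)\sqrt{(k+h)/n_0}.
$$

Since $L_n\sqrt{(k+h)/n_0}\to0$, induction in (B.5) shows that all the iterates are bounded. The same argument applies to $\pi^l$. Hence, uniformly in $G$,

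$$
\|\gamma^{L_n}-\bar\gamma\|+\|\pi^{L_n}-\bar\pi\|\le n^{o(1)}\sqrt{(k+h)/n}. \tag{B.7}
$$

Next use (B.6) with $x=2h$ and $v=B^{L_n-j}\Sigma_{GG}(\pi^{L_n}-\bar\pi)$. With (B.5) and (B.7) this gives, uniformly in $G$ and with probability tending to one,

$$
|(\pi^{L_n}-\bar\pi)'\Sigma_{GG}(\gamma^{L_n}-\bar\gamma)|\le n^{o(1)}\sqrt{h(k+h)}/n=o(n^{-1/2}). \tag{B.8}
$$

Given the training folds, the bias of $\hat\theta(G)$ is $-E[(\hat\alpha-\bar\alpha)(\hat\rho-\rho_0)]$. By orthogonality of the projections, it equals

$$
-E[(\alpha_G-\bar\alpha)(\rho_G-\rho_0)]-(\pi^{L_n}-\bar\pi)'\Sigma_{GG}(\gamma^{L_n}-\bar\gamma).
$$

The first term is at most $r_1r_2$ in absolute value. By (B.8), the bias is $o_p(n^{-1/2})$ uniformly in $G$.

The fitted score minus the true score is

$$
m(W,\hat\rho-\rho_0)+(\hat\alpha-\bar\alpha)(Y-\rho_0)-\hat\alpha(\hat\rho-\rho_0).
$$

By (B.7), its sub-exponential norm is at most a constant times $r_1+r_2+n^{o(1)}\sqrt{(k+h)/n}$. Bernstein's inequality and a union bound over $G$ bound its centered average by a constant times $\sqrt{h/n}$ times this quantity. The product is $o(n^{-1/2})$.

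Thus every $\hat\theta(G)$ is within $o_p(n^{-1/2})$ of the average of the true score over the evaluation sample, uniformly in $G$. That sample omits only a fraction $O(1/\ln n)$ of the observations. Its average therefore differs from the full-sample average by $o_p(n^{-1/2})$. Lemma B.3 completes the proof. $\square$

## References

Blum, A. and Mansour, Y. (2007). From external to internal regret. *Journal of Machine Learning Research*, 8:1307–1324.

Bradic, J., Chernozhukov, V., Newey, W. K., and Zhu, Y. (2019). Minimax semiparametric learning with approximate sparsity. arXiv:1912.12213.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. *The Annals of Statistics*, 45(2):615–646.

Cai, T. T. and Low, M. G. (2005). Nonquadratic estimators of a quadratic functional. *The Annals of Statistics*, 33(6):2930–2956.

Cesa-Bianchi, N., Mansour, Y., and Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66:321–352.

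Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

Chernozhukov, V. and Shi, C. (2026). Pragmatic deeply debiased ML. arXiv:2611.33069.

Donald, S. G. and Newey, W. K. (1994). Series estimation of semilinear models. *Journal of Multivariate Analysis*, 50(1):30–40.

Escanciano, J. C. and Terschuur, J. R. (2026). The statistical cost of second-order orthogonality. arXiv:2611.25702.

Freund, Y., Schapire, R. E., Singer, Y., and Warmuth, M. K. (1997). Using and combining predictors that specialize. In *Proceedings of the 29th ACM Symposium on Theory of Computing*, pages 334–343.

Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density estimation: Oracle inequalities and adaptive minimax optimality. *The Annals of Statistics*, 39(3):1608–1632.

Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.

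Hu, H. and Simchi-Levi, D. (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *The Annals of Statistics*, 28(5):1302–1338.

Liu, L., Mukherjee, R., Newey, W. K., and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

Liu, L., Wang, X., and Wang, Y. (2023). Root-n consistent semiparametric learning with high-dimensional nuisance functions under minimal sparsity. arXiv:2305.04174.

Montanari, A. (2008). Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19(4):385–403.

Robins, J., Li, L., Tchetgen, E., and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman*, pages 335–421. Institute of Mathematical Statistics.

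Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics*, 3:1305–1321.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
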